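# TEST SETS FOR THE CONVERGENCE OF NONLINEAR PROJECTIONS AND A SHARP SQUARE ROOT LAW

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $E$ be a reflexive, strictly convex Banach space with a Fréchet differentiable norm. Ibaraki and Kimura deduced Mosco convergence from the convergence of sunny generalized nonexpansive retractions at every point of $E$. We prove that convergence on a set $A$ is enough if, for each unit vector $v$, the distance from $tv$ to $A$ is $o(\sqrt t)$ along some sequence $t\to\infty$. In every such space of infinite dimension, $o(\sqrt t)$ cannot be replaced by $\varepsilon\sqrt t$, and no sequence of points tending to infinity is enough. In finite dimensions, the corresponding condition with $o(t)$ is necessary and sufficient.

**KEYWORDS:** Sunny generalized nonexpansive retraction; Mosco convergence; Metric projection; Test set; Lower bound.

## 1. INTRODUCTION

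Let $E$ be a real Banach space with duality mapping $J$, and let $R_D$ be the sunny generalized nonexpansive retraction onto a set $D$. In a Hilbert space, $R_D$ is the metric projection onto a closed convex set. The convergence of projections is closely tied to Mosco convergence [12] of sets. This was shown for metric projections by Tsukada [14] and for generalized projections by Ibaraki, Kimura and Takahashi [8]; see [1, 2, 3, 9] for related work. For the retractions $R_D$, the following is known.

**Theorem 1.1** (Ibaraki–Kimura [7, Theorem 3.4]). *Assume that $E$ is reflexive and strictly convex and that its norm is Fréchet differentiable. If $D_0,D_1,\dots$ are nonempty sunny generalized nonexpansive retracts and $R_{D_n}u\to R_{D_0}u$ at every $u\in E$, then $\{JD_n\}$ converges to $JD_0$ in the sense of Mosco.*

We call a nonempty set $A\subset E$ a *test set* if this theorem remains true when convergence is assumed only at the points of $A$. In a Hilbert space, every dense set is a test set because projections are nonexpansive. We know of no earlier result for sets that are not dense.

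In this paper, we study how sparse a test set can be, for $E$ as in Theorem 1.1. Put
$$\kappa(A)=\sup_{\|v\|=1}\ \liminf_{t\to\infty}\frac{d(tv,A)^2}{t}.$$
We first show that convergence on $A$ forces the upper and lower Mosco limits to lie within $\kappa(A)/4$ of each other (Theorem 3.3). Thus $A$ is a test set if $\kappa(A)=0$. In finite dimensions, we characterize all test sets by a weaker condition (Theorem 3.5).

We then prove lower bounds. In **every** infinite-dimensional space of this class, the bound $\kappa(A)/4$ is attained for each positive finite value of $\kappa(A)$ (Theorem 4.2). So neither the square root nor the constant can be improved, whatever the norm. In these spaces, moreover, every test set has a bounded subset that is not relatively compact (Theorem 4.5). In infinite-dimensional $L^p$ spaces, the square root remains critical when the distance to $A$ is bounded uniformly over all directions (Theorem 4.3). For metric projections in $L^p[0,1]$, the critical exponent in this uniform sense is instead $\min\{1/2,\,1-1/p\}$ (Theorem 4.7).

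## 2. PRELIMINARIES

Throughout, $E\ne\{0\}$ satisfies the assumptions of Theorem 1.1. The mapping $J:E\to E^*$, determined by $\langle u,Ju\rangle=\|u\|^2=\|Ju\|^2$, is then a homogeneous, norm continuous bijection. We use two further facts; see [5, 7].

(i) If $v\in E$ and $\xi_k\in E^*$ are unit vectors with $\langle v,\xi_k\rangle\to1$, then $\xi_k\to Jv$ (Šmulyan's lemma).

(ii) $J^{-1}$ is norm continuous if $E$ has the Kadec–Klee property, that is, if weak convergence together with convergence of norms implies strong convergence.

We write $d(u,A)$ for the distance from $u$ to $A$, and $\sigma_K$ for the support function of a set $K$.

For nonempty closed convex sets $K_n$, the set $\text{s-Li}_nK_n$ consists of the strong limits of sequences $\xi_n\in K_n$. It is closed and convex. The set $\text{w-Ls}_nK_n$ consists of the weak limits of sequences $\xi_i\in K_{n_i}$ with $n_1<n_2<\cdots$. If the two sets agree, their common value is the Mosco limit $\text{M-lim}_nK_n$.

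Let $V(u,y)=\|u\|^2-2\langle u,Jy\rangle+\|y\|^2$. A retraction $R$ of $E$ onto $D$ is *generalized nonexpansive* if $V(Ru,y)\le V(u,y)$ for $u\in E$ and $y\in D$. It is *sunny* if $R(Ru+t(u-Ru))=Ru$ for $t\ge0$. At most one retraction onto $D$ has both properties. When it exists, we denote it by $R_D$ and call $D$ simply a *retract*.

**Lemma 2.1** (Ibaraki–Takahashi [9], Kohsaka–Takahashi [10]). *A nonempty set $D\subset E$ is a retract if and only if $K=JD$ is closed and convex. In that case put $\pi_K=JR_D$. For $u\in E$ and $c\in K$, the following are equivalent:*

(i) *$c=\pi_Ku$;*

(ii) *$\langle u-J^{-1}c,\xi-c\rangle\le0$ for all $\xi\in K$;*

(iii) *$c$ maximizes $\Psi_u(\xi)=2\langle u,\xi\rangle-\|\xi\|^2$ over $K$.*

In particular, if $0\in K$, then
$$\|\pi_Ku\|^2\le\langle u,\pi_Ku\rangle\quad\text{and}\quad\|\pi_Ku\|\le\|u\|.\tag{2.1}$$

A *nested pair* $(K,L)$ consists of nonempty closed convex sets $K\subset L\subset E^*$. Its coincidence set is
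$$\Gamma(K,L)=\{u\in E:\pi_Lu\in K\}=\{u\in E:\pi_Ku=\pi_Lu\}.$$
By homogeneity,
$$\Gamma(\lambda K,\lambda L)=\lambda\Gamma(K,L)\qquad(\lambda>0).\tag{2.2}$$

**Theorem 2.2** (Ibaraki–Kimura [7, Theorems 3.2 and 3.3]). *Let $D_n$ be retracts such that $\text{M-lim}_nJD_n$ exists and is nonempty, and denote this limit by $JD_0$. If $u_n\to u$, then $JR_{D_n}u_n\to JR_{D_0}u$. Under the Kadec–Klee property, also $R_{D_n}u_n\to R_{D_0}u$.*

In particular, each $\pi_K$ is continuous.

**Theorem 2.3** (Day [4]). *Every infinite-dimensional Banach space $X$ contains a sequence $\{f_j\}$ which is a Schauder basis of its closed span $Y$, and for which there are $e_j\in X^*$ with $\langle e_i,f_j\rangle=\delta_{ij}$ and $\|e_j\|=\|f_j\|=1$.*

If $X$ is reflexive, a bounded sequence in $Y$ whose coordinates all tend to zero is weakly null, since $0$ is its only possible weak cluster point. This applies in particular to $\{f_j\}$.

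## 3. CONVERGENCE THEOREMS ON TEST SETS

In this section, we give sufficient conditions for a set to be a test set. We call $A$ a *test set for bounded limits* if it has the defining property whenever $D_0$ is bounded. The first lemma reduces both notions to a uniqueness question. The passage to the limit in its proof is the one used in [7, Theorem 3.4].

**Lemma 3.1.** *Let $A\subset E$ be nonempty.*

(i) *If $D_n$ are retracts and $\{R_{D_n}u\}$ converges strongly for each $u\in A$, then there is a nested pair with $A\subset\Gamma(K,L)$ and*
$$K\subset\text{s-Li}_nJD_n\subset\text{w-Ls}_nJD_n\subset L.$$

(ii) *$A$ is a test set if and only if $K=L$ for every nested pair with $A\subset\Gamma(K,L)$. The same holds for bounded limits if only pairs with bounded $K$ are considered.*

*Proof.* Put $Su=\lim_nR_{D_n}u$ for $u\in A$, and define
$$K=\overline{\mathrm{co}}\,JS(A),\qquad L=\{\xi:\langle u-Su,\xi-JSu\rangle\le0\ \text{ for all }u\in A\}.$$
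Since $J$ is continuous, $K\subset\text{s-Li}_nJD_n$. If $\xi_i\in JD_{n_i}$ converges weakly to $\xi$, then letting $i\to\infty$ in
$$\langle u-R_{D_{n_i}}u,\ \xi_i-JR_{D_{n_i}}u\rangle\le0$$
gives $\xi\in L$. For $u\in A$, we thus have $JSu\in K\subset L$, and Lemma 2.1 gives $\pi_Lu=JSu$. This proves (i).

If $S=R_{D_0}$ on $A$, then also $K\subset JD_0\subset L$, and $K$ is bounded when $D_0$ is. This proves sufficiency in (ii).

Conversely, let $A\subset\Gamma(K,L)$ with $K\ne L$. Put $JD_n=K$ for even $n\ge0$ and $JD_n=L$ for odd $n$. Then $R_{D_n}=R_{D_0}$ on $A$, while the lower and upper limits are $K$ and $L$, respectively. ∎

**Lemma 3.2.** *Let $(K,L)$ be a nested pair, $z\in L$, and $v\in E$ with $\delta=\langle v,z\rangle-\sigma_K(v)>0$. If $t>0$, $u=tv+y\in\Gamma(K,L)$ and $c=\pi_Lu$, then*
$$t\delta+\|c\|^2\le(\|y\|+\|z\|)\|c\|+\|y\|\|z\|.\tag{3.1}$$

*Proof.* Since $z\in L$ and $c\in K$, Lemma 2.1 gives
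$$0\ge\langle tv+y-J^{-1}c,z-c\rangle\ge t\delta-\|y\|(\|z\|+\|c\|)-\|c\|\|z\|+\|c\|^2.\qquad∎$$

**Theorem 3.3.** *Let $A\subset E$ be nonempty, and let $D_n$ be retracts such that $\{R_{D_n}u\}$ converges strongly for each $u\in A$. Then*
$$d\bigl(z,\text{s-Li}_nJD_n\bigr)\le\frac{\kappa(A)}4\qquad\text{for every }z\in\text{w-Ls}_nJD_n.$$
*Moreover, every set with $\kappa(A)=0$ is a test set.*

*Proof.* By Lemma 3.1, it suffices to prove $d(z,K)\le\kappa(A)/4$ whenever $A\subset\Gamma(K,L)$ and $z\in L\setminus K$. We may assume that $\kappa(A)<\infty$.

Put $\delta=d(z,K)$. By separation and reflexivity, there is a unit vector $v\in E$ with $\langle v,z\rangle-\sigma_K(v)=\delta$. For $u=tv+y\in A$, (3.1) implies
$$t\delta\le\tfrac14(\|y\|+\|z\|)^2+\|y\|\|z\|.$$
Taking the infimum over $u\in A$, we obtain
$$t\delta\le\tfrac14d(tv,A)^2+\tfrac32\|z\|\,d(tv,A)+\tfrac14\|z\|^2.$$
Divide by $t$, and let $t\to\infty$ along a sequence realizing $\liminf_t d(tv,A)^2/t$. The last two terms tend to zero, so $\delta\le\kappa(A)/4$. ∎

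For example, a maximal $r$-separated subset of $E$ is a test set, however large $r$ is. Lemma 3.1 and Theorem 2.2 now give the following extension of [7, Theorem 3.5], in which no limit has to be specified in advance.

**Corollary 3.4.** *Suppose that $E$ has the Kadec–Klee property and that $A$ is a test set, for instance a set with $\kappa(A)=0$. For retracts $D_n$, the following are equivalent:*

(i) *$\{R_{D_n}u\}$ converges strongly for each $u\in A$;*

(ii) *$\text{M-lim}_nJD_n$ exists and is nonempty;*

(iii) *there is a retract $D_0$ such that $R_{D_n}u_n\to R_{D_0}u$ whenever $u_n\to u$.*

For bounded limits, and in finite dimensions, much sparser sets suffice.

**Theorem 3.5.** *Suppose that $E$ has the Kadec–Klee property. A nonempty set $A$ is a test set for bounded limits if and only if*
$$\liminf_{t\to\infty}\frac{d(tv,A)}t=0\qquad\text{for every unit vector }v.\tag{3.2}$$
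*If $\dim E<\infty$, then (3.2) is also necessary and sufficient for $A$ to be a test set.*

*Proof.* Assume (3.2). Suppose that $A\subset\Gamma(K,L)$ and $z\in L\setminus K$, where $K$ is bounded or $\dim E<\infty$.

There is a unit vector $v$ with $\sigma_K(v)<\langle v,z\rangle$ at which the restriction of $\sigma_K$ to its effective domain is continuous. If $K$ is bounded, any strictly separating unit vector will do. In finite dimensions, move a strictly separating vector slightly toward a relative interior point of the domain, and normalize it. Convexity preserves the strict inequality, and continuity follows from [13, Theorems 6.1 and 10.1].

Choose $t_k\to\infty$ and $u_k=t_kv+y_k\in A$ with $\|y_k\|/t_k\to0$, and put $c_k=\pi_Lu_k\in K$. By (3.1), $\|c_k\|\le2(\|y_k\|+\|z\|)$. Hence $v_k=(u_k-J^{-1}c_k)/t_k\to v$. On the other hand, Lemma 2.1 gives
$$\langle v_k,z\rangle\le\langle v_k,c_k\rangle=\sigma_K(v_k)<\infty.$$
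In the limit, this contradicts the choice of $v$. So sufficiency follows from Lemma 3.1.

Conversely, suppose that there are a unit vector $v$ and $\varepsilon,t_0>0$ with $d(tv,A)\ge\varepsilon t$ for $t\ge t_0$. By Šmulyan's lemma and the continuity of $J^{-1}$, there is $\delta\in(0,1/2)$ such that $\|x-v\|<\varepsilon$ whenever $\|x\|=1$ and $\langle v,Jx\rangle>1-\delta$. Put $M=2t_0$ and
$$L=\{\xi:\|\xi\|\le M\},\qquad K=\{\xi\in L:\langle v,\xi\rangle\le(1-\delta)M\}.$$
Then $K\neq L$, $\pi_L0=0$, and $\pi_Lu=\min\{\|u\|,M\}J(u/\|u\|)$ for $u\neq0$. If $\pi_Lu\notin K$, it follows that $\|u\|>t_0$ and $\bigl\|u-\|u\|v\bigr\|<\varepsilon\|u\|$, so $u\notin A$. Thus $A\subset\Gamma(K,L)$, and $A$ is not a test set for bounded limits. ∎

If $E$ is separable, then (3.2) holds for suitable sequences whose norms grow as fast as we wish.

## 4. LOWER BOUNDS FOR TEST SETS

In this section, we show that in infinite dimensions the gap between (3.2) and the condition $\kappa(A)=0$ is real. Our first example is a cone whose base has width of order $j$ in the $j$th direction. A point at distance $t$ can be moved into the coincidence set by a displacement of about $j+t/j$ in that direction, and the best choice of $j$ gives $2\sqrt t$.

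Let $X$, $Y$, $\{f_j\}_{j\ge0}$ and $\{e_j\}_{j\ge0}$ be as in Theorem 2.3. Write $\xi_j=\langle e_j,\xi\rangle$ for $\xi\in Y$, and $b_j=\langle b,f_j\rangle$ for $b\in X^*$. Consider the closed convex sets
$$L=\Bigl\{\xi\in Y:\ \xi_0\ge0,\ \ \xi_0+\sum_{j\ge1}\frac{|\xi_j|}j\le1\Bigr\},\qquad K=\{\xi\in L:\xi_0=0\}.\tag{4.1}$$
We have $d(\xi,K)=\xi_0$ for $\xi\in L$, and expansion in the basis gives
$$\sigma_L(b)=\sup\{0,\ b_0,\ |b_1|,\ 2|b_2|,\ 3|b_3|,\dots\}.$$

**Lemma 4.1.** *Let $c\in L\setminus K$ and $b\in X^*$ satisfy $\sigma_L(b)=\langle b,c\rangle$. Then $\sigma_L(b)=b_0$. Given $j\ge1$, choose $\epsilon=\pm1$ with $\epsilon b_j\ge0$, and put*
$$c'=c-c_0f_0+\epsilon jc_0f_j,\qquad b'=b+(\epsilon b_0/j-b_j)e_j.$$
*Then $c'\in K$, $\sigma_L(b')=\langle b',c'\rangle$, $\|c'-c\|\le1+j$ and $\|b'-b\|\le b_0/j$.*

*Proof.* Put $s=\sigma_L(b)$. Equality must hold term by term in
$$s=c_0b_0+\sum_{i\ge1}c_ib_i\le c_0s+\sum_{i\ge1}\frac{|c_i|}i\,s\le s.$$
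Since $c_0>0$, we get $b_0=s$. If $c_j\ne0$, we also get $|b_j|=s/j$, so that $b'=b$. Hence $\langle b',c\rangle=s$ in all cases, and
$$\langle b',c'\rangle=s-c_0s+c_0s=s=\sigma_L(b').$$
The other assertions follow directly from the definitions. ∎

**Theorem 4.2.** *Let $E$ be infinite-dimensional and let $\lambda>0$. There is a set $A\subset E$ with $\kappa(A)=4\lambda$ which is not a test set and which satisfies, for every unit vector $v$,*
$$d(tv,A)\le2\sqrt{\lambda t}+5\lambda\qquad\text{for all sufficiently large }t.\tag{4.2}$$
*For this set, equality holds in Theorem 3.3 for suitable $\{D_n\}$ and $z$.*

*Proof.* By (2.2), we may assume that $\lambda=1$. Take the pair (4.1) in $X=E^*$, and put $A=\Gamma(K,L)$. Fix a unit vector $v$. To prove (4.2), we may assume that $\mathcal T=\{t>0:tv\notin A\}$ is unbounded. For $t\in\mathcal T$, put
$$c=\pi_L(tv)\in L\setminus K,\qquad b=tv-J^{-1}c.$$
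By Lemmas 2.1 and 4.1, $\langle b,c\rangle=b_0$ and $j|b_j|\le b_0$ for all $j\ge1$.

We first show that $\|c\|\le1$. By (2.1),
$$\|c/t\|^2\le\langle v,c/t\rangle,$$
so $c/t$ is bounded. Its coordinates tend to zero as $t\to\infty$ in $\mathcal T$. Hence it tends to zero weakly, and then strongly by the same inequality. It follows that $b/t\to v$. Therefore $j|v_j|\le v_0$ for all $j\geq1$, which means that $\sigma_L(v)=\langle v,f_0\rangle$. For every $t\in\mathcal T$, we now obtain
$$0=\langle b,c-f_0\rangle=t\langle v,c-f_0\rangle-\|c\|^2+\langle J^{-1}c,f_0\rangle\le\|c\|-\|c\|^2.$$
Thus $\|c\|\le1$ and $b_0\le t+1$.

Apply Lemma 4.1 with $j=\lceil\sqrt t\rceil$, and put $u'=J^{-1}c'+b'$. By Lemma 2.1, $\pi_Lu'=c'\in K$, so $u'\in A$. Furthermore,
$$\|u'-tv\|\le\|c'\|+\|c\|+\|b'-b\|\le j+3+\frac{t+1}j\le2\sqrt t+5.$$
This proves (4.2), and hence $\kappa(A)\le4$.

Finally, let $JD_n$ alternate between $K$ and $L$. Then $R_{D_n}u$ is independent of $n$ for $u\in A$. The point $f_0$ belongs to the upper limit and has distance $1$ from the lower limit. So $A$ is not a test set, and Theorem 3.3 gives $\kappa(A)\ge4$. ∎

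The range of $t$ in (4.2) depends on $v$. In $L^p$ spaces, this dependence can be removed. Let $\rho:[0,\infty)\to(0,\infty)$ be nondecreasing. We call $A$ *$\rho$-dense* if $d(u,A)\le\rho(\|u\|)$ for all $u\in E$.

**Theorem 4.3.** *Let $E=L^p(\mu)$ be infinite-dimensional, where $1<p<\infty$. Every $\rho$-dense set is a test set if and only if $\liminf_{t\to\infty}\rho(t)/\sqrt t=0$.*

*Proof.* Sufficiency follows from Theorem 3.3. For necessity, we construct a nested pair with $K\ne L$ and
$$d(u,\Gamma(K,L))\le125\sqrt{1+\|u\|}\qquad(u\in E).\tag{4.3}$$
This is enough. Indeed, if $\liminf_t\rho(t)/\sqrt t>0$, then $\inf_t\rho(t)/\sqrt{1+t}>0$. By (2.2), the set $\Gamma(\lambda K,\lambda L)$ satisfies (4.3) with the constant $125\sqrt\lambda$ for $0<\lambda\le1$, so it is $\rho$-dense for small $\lambda$.

Let $q=p/(p-1)$. The space $E^*=L^q(\mu)$ contains infinitely many disjointly supported copies of $\ell^q$. By Dvoretzky's theorem [6], we can therefore choose a unit vector $f$ and subspaces $F_1,F_2,\dots$ of $E^*$, all disjointly supported, such that $\dim F_k=2k$ and $F_k$ has a Euclidean norm $|\cdot|$ with
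$$|\xi|\le\|\xi\|\le(1+4^{-k})|\xi|\qquad(\xi\in F_k).$$
Split $F_k$ into orthogonal planes $F_{k,1},\dots,F_{k,k}$. Let $Y$ be the closed span of $f$ and the $F_k$. Each $\xi\in Y$ has the form $\theta(\xi)f+\sum_k\xi^{(k)}$ with $\xi^{(k)}\in F_k$, and
$$\|\xi\|^q=|\theta(\xi)|^q+\sum_k\|\xi^{(k)}\|^q.$$
Let $P_j\xi$ be the sum, over $k\ge j$, of the orthogonal projections of $\xi^{(k)}$ onto $F_{k,j}$. Then $\|P_j\|\le5/4$. Define
$$\widehat L=\{\xi\in Y:\|P_j\xi\|\le2^j(1-\theta(\xi))\text{ for all }j\ge1\},$$
$$L=\{\xi\in\widehat L:\theta(\xi)\ge0\},\qquad K=\{\xi\in\widehat L:\theta(\xi)=0\}.$$
Note that $0\in K$ and $f\in L\setminus K$.

Fix $u\in E$. Let $j\ge1$ be the least integer with $\|u\|\le4^j$, and put $a=2^j$ and $c=\pi_Lu$. Then $2\le a\le2\sqrt{1+\|u\|}$, and $\|c\|\le a^2$ by (2.1). We claim that there is $w\in P_jY$ with
$$\|w\|=3a,\qquad\|c\pm w\|^2\le\|c\|^2+66a^2.\tag{4.4}$$
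Put $c^+=\sum_{k\ge j}c^{(k)}$. Since the supports are disjoint,
$$\|c-c^+\|\le1+\sum_{1\le i<j}\|P_ic\|\le a.$$
If $\|c^+\|\le a$, then any $w\in P_jY$ of norm $3a$ satisfies (4.4). Otherwise, for each $k\ge j$ choose $g_k\in F_{k,j}$ orthogonal to $c^{(k)}$ with $\|g_k\|=\|c^{(k)}\|$. Put $\tau=3a/\|c^+\|$ and $w=\tau\sum_{k\ge j}g_k$. Then $\|w\|=3a$, $\tau\|c\|\le6a$, and
$$\|c^{(k)}\pm\tau g_k\|\le(1+a^{-2})\sqrt{1+\tau^2}\,\|c^{(k)}\|\qquad(k\ge j).$$
Consequently,
$$\|c\pm w\|^2\le(1+3a^{-2})(\|c\|^2+36a^2)\le\|c\|^2+66a^2,$$
which proves the claim.

Choose the sign of $w$ so that $\langle u,w\rangle\ge0$, and put $\zeta=c+w-3f$. Then $\zeta\in\widehat L$, and (4.4) gives
$$\Psi_u(c)-\Psi_u(\zeta)\le6\|u\|+66a^2+6(a^2+3a)+9\le90a^2.\tag{4.5}$$
Compose $P_j$ with a norm-one functional that norms $w$, and extend the result from $Y$ to $E^*$. This gives $e\in E$ with
$$\|e\|\le\tfrac54,\qquad\langle e,w\rangle=3a,\qquad\langle e,f\rangle=0,\qquad|\langle e,\xi\rangle|\le a\quad(\xi\in L).$$

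Put $u'=u+50ae$ and $c'=\pi_Lu'$, and suppose that $c'\notin K$. Then $\theta(c')>0$. So $c'$ is a local maximizer, and hence a global one, of the concave function $\Psi_{u'}$ on $\widehat L$. Since $\langle e,\zeta\rangle\ge2a$, we get
$$\Psi_u(\zeta)+200a^2\le\Psi_{u'}(\zeta)\le\Psi_{u'}(c')\le\Psi_u(c)+100a^2,$$
contrary to (4.5). Therefore $u'\in\Gamma(K,L)$, and (4.3) follows. ∎

The next lemma allows us to adapt an example to a given set $A$.

**Lemma 4.4.** *Let $W\subset E$ be nonempty, bounded, closed, convex and symmetric, and let $v\notin W$. Put*
$$L=\{\xi\in E^*:\langle v,\xi-Jv\rangle+\sigma_W(\xi-Jv)\le0\}.$$
*Every $u\in E$ can be written as*
$$u=J^{-1}\pi_Lu+t(v+w)\qquad\text{with }t\ge0,\ w\in W.\tag{4.6}$$
*If $A$ is nonempty and $\inf_{u\in A}\sigma_W(\pi_Lu-Jv)>0$, then $A$ is not a test set.*

*Proof.* The set $L-Jv$ is the polar cone of $v+W$. The functional $u-J^{-1}\pi_Lu$ is bounded above on it, and hence nonpositive on it. By the bipolar theorem, this functional lies in the closed cone generated by $v+W$. Since $v+W$ is convex and weakly compact and does not contain $0$, that cone is $[0,\infty)(v+W)$. This proves (4.6).

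Let $\delta>0$ be the infimum in the statement. The set $K=\{\xi\in L:\langle v,\xi-Jv\rangle\le-\delta\}$ contains $\pi_L(A)$, while $Jv\in L\setminus K$. So Lemma 3.1 applies. ∎

**Theorem 4.5.** *Let $E$ be infinite-dimensional. If every bounded subset of $A$ is relatively compact, then $A$ is not a test set. In particular, no sequence whose norms tend to infinity is a test set.*

*Proof.* Take $\{f_j\}_{j\ge1}\subset E^*$ and $\{e_j\}_{j\ge1}\subset E$ from Theorem 2.3. A weakly null sequence tends to zero uniformly on compact sets. After passing to a subsequence, we may thus assume that
$$|\langle u,f_j\rangle|\le4^{-j}\qquad\text{whenever }u\in A\text{ and }\|u\|\le16^j.\tag{4.7}$$
Put
$$v=\sum_j2^{-j}e_j,\qquad W=\{w:\|w\|\le\tfrac14,\ \ |\langle w,f_j\rangle|\le2^{-j-1}\text{ for all }j\},$$
and let $L$ be as in Lemma 4.4. Since $1/2\le\|v\|\le1$, we have $v\notin W$ and $0\in L$.

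If $\sigma_W(\xi)=0$, then $\xi$ annihilates $\bigcap_j\ker f_j$ and all the $e_j$. It therefore lies in the closed span of $\{f_j\}$ and has zero coordinates, so $\xi=0$.

Suppose that $A$ is a test set. By Lemma 4.4, there are $u_k\in A$ with $\sigma_W(\pi_Lu_k-Jv)\to0$.

If $\{u_k\}$ has a bounded subsequence, then it has a strong cluster point $u$, and $\pi_Lu=Jv$ by continuity. By (4.6), $\langle u,f_j\rangle\ge2^{-j}$ for all $j$. This contradicts (4.7) for large $j$.

Hence $\|u_k\|\to\infty$. For large $k$, write $u=u_k$ and $c=\pi_Lu$, so that $\sigma_W(c)\le2$. Choose $m$ with $16^{m-1}<\|u\|\le16^m$. By (4.7), the vector $u''=\sum_{j\ge m}\langle u,f_j\rangle e_j$ has norm at most $1$. The vector $u-u''$ has norm at most $2\cdot16^m$ and annihilates $f_j$ for $j\ge m$, so it belongs to $4\cdot32^mW$. By (2.1),
$$\|c\|^2\le\langle u,c\rangle\le8\cdot32^m+\|c\|,$$
and therefore $\|c\|\le4\cdot6^m$. In (4.6), we must then have $2t\ge16^{m-1}-4\cdot6^m$. It follows that
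$$\langle u,f_m\rangle\ge2^{-m-1}t-\|c\|\ge2^{-m-2}(16^{m-1}-4\cdot6^m)-4\cdot6^m.$$
The right side tends to infinity with $m$, which again contradicts (4.7). ∎

**Example 4.6.** By Theorem 3.5, $\mathbb Z^d$ is a test set in Euclidean $\mathbb R^d$ for every $d$. The set $A$ of integer points of $\ell^2$ also satisfies (3.2), since finitely supported vectors are dense. Nevertheless, $A$ is not a test set.

To see this, apply Lemma 4.4 with $v=(1/j)_{j\ge1}$ and $W=\{w:|w_j|\le1/(2j)\text{ for all }j\}$. Let $u\in A$ and $c=\pi_Lu$, and put $\tau=1+t$ with $t$ as in (4.6). Then
$$c_j-v_j=u_j-\beta_j/j,\qquad\text{where }\tau/2\le\beta_j\le3\tau/2.$$
For $2\tau\le j\le4\tau$, we have $1/8\le\beta_j/j\le3/4$, and hence $|c_j-v_j|\ge1/8$. There are at least $\tau$ such indices, so
$$\sigma_W(c-v)=\sum_j\frac{|c_j-v_j|}{2j}\ge\frac1{64}.$$

We close by comparing $R_D$ with the metric projection $P_C$ onto a nonempty closed convex set $C\subset E$. Call a nonempty set $A$ a *metric test set* if $P_{C_n}u\to P_{C_0}u$ for all $u\in A$ implies $C_0=\text{M-lim}_nC_n$. Here the critical exponent does depend on the space.

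**Theorem 4.7.** *Let $E=L^p[0,1]$ with $1<p<\infty$, and put $r=\min\{p,2\}$. Every $\rho$-dense set is a metric test set if and only if $\liminf_{t\to\infty}\rho(t)/t^{1-1/r}=0$.*

*Proof.* Assume that this lower limit is zero. Let $A$ be $\rho$-dense, and let $P_{C_n}u\to P_{C_0}u$ on $A$. Put
$$K=\overline{\mathrm{co}}\,P_{C_0}(A),\qquad L=\{x:\langle x-P_{C_0}u,J(u-P_{C_0}u)\rangle\le0\text{ for all }u\in A\}.$$
As in Lemma 3.1, the set $C_0$ and both limits of $\{C_n\}$ lie between $K$ and $L$. Also, $d(u,K)=d(u,L)$ for $u\in A$.

Suppose that $z\in L\setminus K$. Choose a unit vector $v$ and $\delta>0$ with $\langle z-x,Jv\rangle\ge\delta$ for all $x\in K$. For $t>0$, choose $u=z+tv+y\in A$ with $\|y\|\le\rho(t)+\|z\|+1$. Then
$$\|tv+y\|\ge d(u,K)\ge t+\langle y,Jv\rangle+\delta,\qquad\|tv-y\|\ge t-\langle y,Jv\rangle.$$
The modulus of smoothness of $L^p$ has power type $r$ [11]. So, for a constant $M$ depending only on $p$,
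$$\delta\le\|tv+y\|+\|tv-y\|-2t\le M\|y\|^r/t^{r-1}.$$
The right side has lower limit zero, a contradiction. Hence $K=L$.

For the converse, take the pair (4.1) in $X=\ell^r$ with its unit vector basis, and put $A_0=\{x\in\ell^r:P_Lx\in K\}$. Let $x\notin A_0$, and put
$$c=P_Lx,\qquad h=x-c,\qquad b_i=|h_i|^{r-1}\operatorname{sgn}h_i.$$
Then $\sigma_L(b)=\langle b,c\rangle$ and $\|h\|\le\|x\|$. Apply Lemma 4.1, and let $h'$ correspond to $b'$ as $h$ does to $b$. Then $P_L(c'+h')=c'\in K$. The vectors $h$ and $h'$ differ only in the $j$th coordinate, and by at most $h_0j^{-1/(r-1)}$. Choosing $j=\lceil(1+\|x\|)^{1-1/r}\rceil$, we get
$$d(x,A_0)\le1+j+\|x\|j^{-1/(r-1)}\le4(1+\|x\|)^{1-1/r}.$$

The space $E^*$ contains $(\ell^r)^*$ isometrically: use disjointly supported functions if $r=p$, and independent Gaussian variables if $r=2$. Hence there is a quotient map $Q:E\to\ell^r$ of norm one with $d(u,Q^{-1}S)=d(Qu,S)$ for every nonempty $S\subset\ell^r$.

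At each point of $A=Q^{-1}A_0$, the distinct nested sets $Q^{-1}K$ and $Q^{-1}L$ are at the same distance, so their metric projections agree there. Thus $\lambda A$ is not a metric test set for any $\lambda>0$. For $\lambda\le1$,
$$d(u,\lambda A)\le4\lambda^{1/r}(1+\|u\|)^{1-1/r}.$$
If $\liminf_t\rho(t)/t^{1-1/r}>0$, this set is $\rho$-dense for small $\lambda$. ∎

For example, let $1<p<2$ and $\rho(t)=(1+t)^\alpha$ with $1-1/p\le\alpha<1/2$. In $L^p[0,1]$, every $\rho$-dense set then tests the convergence of sunny generalized nonexpansive retractions, but some such set fails to test the convergence of metric projections.

Two limitations remain. Theorem 4.2 shows that $\kappa(A)=0$ is the best sufficient condition of its form, but it does not assert that every individual test set satisfies it. Also, we do not know whether the uniform statement of Theorem 4.3 holds in every infinite-dimensional space of the class considered here.
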